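# The optimal size of reduced trees for decomposition-based warm starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduced-tree warm start solves a stochastic linear program on a few scenarios and uses the first-stage solution to start an interior point method on the complete problem. We determine how many scenarios this takes when the reduced tree is a reweighted subset chosen without reference to the first-stage cost, as in Wasserstein scenario reduction. We consider suitably normalised two-stage problems with complete Lipschitz recourse and a bounded first-stage set of fixed dimension $d$. For every probability vector $\pi$ and barrier parameter $\mu$, the worst-case number of scenarios needed to reach a fixed $\ell_2$-neighbourhood of the $\mu$-centre is $\Theta(\kappa^d)$, where $\kappa\ge1$ is the least number with $\sum_i(1+\mu/\pi_i)^{-\kappa}\le\kappa^d$. The lower bound allows arbitrary probabilities and barrier weights in the reduced tree. It holds with two recourse variables per scenario and, for larger subproblems, with only the right-hand side random. The upper bound reweights the barrier terms. Without such weights the warm start can fail at Wasserstein distance zero.

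## 1 Introduction

The cost of an interior point iteration on a stochastic program grows with the number of scenarios, so it is natural to perform the early iterations on a smaller tree. Colombo, Gondzio and Grothey [3] introduced this approach. It has since been extended to sequences of trees [5], and a similar idea has been used in dual decomposition [6].

In the version of Colombo and Grothey [4], the reduced problem supplies only a first-stage decision. The remaining components come from solving the barrier subproblem of every scenario. Their analysis asks that the two trees be close in Wasserstein distance. It leaves open how small a successful tree can be, and whether another method of reduction could do much better.

In this paper we answer both questions up to a constant factor, for fixed first-stage dimension $d$. Reduction by probability metrics [7] uses only the distribution. We allow much more: the reduction may inspect $\mu$ and all the data except the first-stage cost. For complete Lipschitz recourse and a bounded first stage, normalised as in Section 2, the optimal worst-case size of a reweighted subtree is of order $\kappa^d$, where

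$$\kappa=\min\Big\{t\ge1:\ \sum_{i=1}^N\Big(1+\frac{\mu}{\pi_i}\Big)^{-t}\le t^d\Big\}.\tag{1}$$

This holds separately for every $\pi$ and $\mu$. At $\mu=1/N$, for example, equal probabilities require $\Theta((\ln N)^d)$ scenarios, whereas the worst probabilities require $\Theta(N^{d/(d+1)})$. We also show that the Wasserstein guarantee of [4] does not hold as stated.

We know of no earlier lower bound for this problem. The limits on scenario reduction in [14] concern the Wasserstein distance itself. The closest mathematical results concern half-space discrepancy and approximation by zonotopes [1, 2, 12, 15]. Their gradient error $k^{-1/2-1/(2d)}$, set equal to $\sqrt\mu$, suggests the exponent $d/(d+1)$. Those results treat unsmoothed ridge functions in a fixed norm. Here the scenarios are general linear programs, the norm varies with the point, and the reduction can change the smoothing of each scenario it keeps.

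Our lower bound combines an entropy comparison in the manner of [8] with the orthogonal expansion of ridge functions used in [9, 11]. Our upper bound uses repeated partial colouring, as in [12].

Section 2 fixes the setting and Section 3 describes the scheme. Section 4 proves the two bounds, Section 5 evaluates them in special cases, and Section 6 lists open questions.

## 2 Stochastic Programming and Interior Point Methods

A tree with $N$ scenarios and probabilities $\pi_i>0$ gives the problem

$$\min\ c^\top x+\sum_{i=1}^N\pi_ic_i^\top y_i\quad\text{s.t.}\quad W_0x=h_0,\quad T_ix+W_iy_i=h_i,\quad x,y_i\ge0.\tag{2}$$

We make two assumptions.

**(A1)** The set $\mathcal X=\{x\ge0:W_0x=h_0\}$ contains a positive point, has dimension $d\ge1$, and has Euclidean diameter at most $D$.

**(A2)** For each $i$, the system $W_iy=h$, $y\ge0$ is solvable for every $h$, and $W_i^\top\lambda<c_i$ for some $\lambda$. Moreover, $\|T_i^\top\lambda\|\le L$ whenever $W_i^\top\lambda\le c_i$.

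Thus the recourse functions are finite and $L$-Lipschitz. The sizes of the subproblems are unrestricted.

A *model* consists of all the data in (2) except $c$. Let $\mathcal M(d,\pi)$ be the set of models satisfying (A1) and (A2) with $LD\le1$. This is a choice of units: in general one replaces $\mu$ by $\mu/(LD)$ in (1).

### 2.1 Proximity to the central path

Consider a linear program $\min\{c^\top x:Ax=b,\ x\ge0\}$ in $n$ variables. Write $X=\operatorname{diag}(x)$, and let $e$ be the vector of ones. The proximity of a feasible $x>0$ to the $\mu$-centre is

$$\begin{aligned}\delta&=\min\{\|Xz/\mu-e\|:A^\top\lambda+z=c\}\\&=\max\{(c/\mu-X^{-1}e)^\top v:Av=0,\ \|X^{-1}v\|\le1\}.\end{aligned}\tag{3}$$

Starting from a primal feasible point whose complementarity products equal $\mu$, the Weighted Least Squares step of [17] leaves $x$ unchanged and attains this minimum. We regard the warm start as successful if $\delta\le\theta$.

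In [4], success means reaching the neighbourhood $\mathcal N_2(\theta)$ of strictly feasible points with $\|Xz-\mu'e\|\le\theta\mu'$, where $\mu'=x^\top z/n$. The distinction does not affect our results. If $\delta\le\theta<1/2$, the corrected point lies in $\mathcal N_2(2\theta)$.

For the converse, append idle recourse variables, with zero columns and unit costs, until they make up at least three quarters of all variables. Their products always equal $\mu$ in the scheme below, and $\delta$ is unchanged. The vector $\Delta=Xz-\mu e$ now satisfies $|e^\top\Delta|\le\sqrt n\|\Delta\|/2$. Hence $\|Xz-\mu'e\|^2\ge\frac34\|\Delta\|^2$ and $\mu'\le\mu+\|\Delta\|/4$. Membership of $\mathcal N_2(\theta)$ with $\theta<1$ therefore implies $\delta\le2\theta$.

## 3 Decomposition scheme

### 3.1 Weighted reduced trees

Fix $\mu>0$. Put $f_0(x)=-\sum_j\ln x_j$ and

$$f_i(x;p,\beta)=\min\Big\{\frac p\mu c_i^\top y-\beta\sum_j\ln y_j:\ W_iy=h_i-T_ix\Big\},\qquad f_i(x)=f_i(x;\pi_i,1).$$

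The minimiser for $f_i(x)$ satisfies $W_i^\top\lambda+Y^{-1}e=\pi_ic_i/\mu$. Differentiation gives the standard formulas (see [18])

$$\nabla f_i(x)=-T_i^\top\lambda,\qquad H_i(x):=\nabla^2f_i(x)=T_i^\top(W_iY^2W_i^\top)^{-1}T_i.\tag{4}$$

From now on we identify the affine hull of $\mathcal X$ with $\mathbb R^d$ and take derivatives within it. We write $\|v\|_H=(v^\top Hv)^{1/2}$.

A *reduced tree* consists of a nonempty set $S\subset\{1,\dots,N\}$, probabilities $p_i>0$ on $S$, and barrier weights $\beta_i>0$ for $i\in S\cup\{0\}$. Its size is $|S|$. Set

$$F=f_0+\sum_{i=1}^Nf_i,\qquad F^R=\beta_0f_0+\sum_{i\in S}f_i(\,\cdot\,;p_i,\beta_i).$$

The scheme of [4] is the case $\beta_i\equiv1$ of Algorithm 1. General weights also cover solving the reduced problem at a different barrier parameter. Weighted barriers have been studied for decomposition methods in [13].

**Algorithm 1** (warm start from a weighted reduced tree)

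1. Choose a reduced tree, using the model and $\mu$.
2. Compute the minimiser $\hat x$ of $c^\top x/\mu+F^R(x)$.
3. Solve the subproblem defining $f_i(\hat x)$ for every $i=1,\dots,N$.
4. Choose dual slacks that make all complementarity products equal to $\mu$, and apply the Weighted Least Squares step.

We call a reduced tree *$\theta$-successful* if Algorithm 1 gives $\delta\le\theta$ for every $c$.

**Lemma 1.** *A reduced tree is $\theta$-successful if and only if*

$$|v^\top(\nabla F(x)-\nabla F^R(x))|\le\theta\|v\|_{\nabla^2F(x)}\qquad\text{for all }x\in\operatorname{int}\mathcal X,\ v\in\mathbb R^d.$$

*Proof.* Consider a feasible direction in (3) with first-stage component $v$. By optimality in Step 3, its objective value is $v^\top(c/\mu+\nabla F(\hat x))$. By (4), the least scaled norm of such a direction is $\|v\|_{\nabla^2F(\hat x)}$. Thus $\delta$ is the largest ratio of these two quantities. Finally, $c/\mu=-\nabla F^R(\hat x)$, and every interior point occurs as $\hat x$ for some $c$. □

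Let $k^*(d,\pi,\mu,\theta)$ be the least $k$ such that every model in $\mathcal M(d,\pi)$ has a $\theta$-successful reduced tree of size at most $k$.

Some information must be withheld from Step 1 for the question to be nontrivial. Indeed,

$$f_i(\,\cdot\,;w\pi_i,w)=wf_i.\tag{5}$$

If $c$ is known and $x_\mu$ is the true centre, Carathéodory's theorem applied to the vectors $(\nabla f_i(x_\mu),\pi_i)$ gives at most $d+1$ weighted scenarios with $\hat x=x_\mu$.

### 3.2 The need for barrier weights

Our examples use the scenario

$$\min\{q(y^++y^-):\ a^\top x+y^+-y^-=\xi,\ y^\pm\ge0\}.\tag{6}$$

Solving a quadratic equation for $y^++y^-$ gives

$$\nabla f(x;p,\beta)=\frac{pq}\mu\,\psi\Big(\frac{pq}{\beta\mu}(a^\top x-\xi)\Big)a,\qquad\psi(v)=\frac{\sqrt{1+v^2}-1}v.\tag{7}$$

The function $\psi$ is odd and increasing, with $|\psi|\le1$ and $\psi'(v)\le\min\{1/2,\,1/(1+v^2)\}$.

**Proposition 2.** *Take one first-stage variable $x\ge0$ with $c=0$, and $N$ equally likely copies of (6) with $q=a=1$ and $\xi=0$. Then $x_\mu=\mu\sqrt{2N+1}$. Every reduced tree with $k<N$ scenarios and $\beta_i\equiv1$ has*

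$$\hat x\le\mu\sqrt{2k+1},\qquad\delta\ge\frac{N-k-1/2}{\sqrt2\,N}.$$

*Proof.* By (7), stationarity reads $\sum_{i\in S}\sqrt{1+(p_i\hat x/\mu)^2}=k+1$. The left side is at least $\sqrt{k^2+\hat x^2/\mu^2}$, with equality for equal probabilities. This proves the claims about $x_\mu$ and $\hat x$. Since $\psi'\le1/2$, we have $\hat xF'(\hat x)\le-1+(2k+1)/(2N)$ and $\hat x^2F''(\hat x)\le2$. Now use $\delta=|F'(\hat x)|/\sqrt{F''(\hat x)}$. □

All these trees are at Wasserstein distance zero from the complete tree. The example therefore contradicts Lemma 2 of the report [4] and, after appending idle variables, its Theorem 4. The proof of that lemma treats the recourse functions with smoothing parameters $\mu/\pi_i$ and $\mu/p_i$ as one function. The weights in (5) keep the smoothing unchanged.

## 4 Theoretical analysis

Write $L_i=\pi_i/\mu$. The letter $C$ denotes positive constants that depend at most on $d$ and $\theta$ and may change between occurrences. Numbered constants are fixed.

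### 4.1 Results for necessary tree sizes

We first construct a function of one variable that cannot be approximated by few scenarios. We then place copies of it in many directions and show that the directions cannot compensate for each other.

The parameters are an even integer $r\ge4$, an integer $\ell\ge1$ and a number $\rho\in(0,1]$, where either $\rho=1$ or $\ell=1$. Put $\Lambda=B\rho\ell$, with an absolute constant $B\ge8$ chosen below. Divide $J=[-\frac12,\frac12]$ into $\ell$ equal cells with centres $\xi_1,\dots,\xi_\ell$. Let $t_j=(\frac12+\frac j{2r})^{1/2}$ for $j=1,\dots,r$. For $\sigma=(\sigma^1,\dots,\sigma^\ell)\in(\mathbb R^r)^\ell$, define

$$\Gamma_\sigma(u)=\sum_{b=1}^\ell\sum_{j=1}^r\sigma_j^b\,t_j\,\psi\big(t_j\Lambda(u-\xi_b)\big).$$

**Lemma 3.** *There are absolute constants $B,C_1$ and a subspace $Z\subset\mathbb R^r$, orthogonal to $e$ and of dimension at least $r/2$, such that, with $\gamma=(\rho/100)^{C_1r}$,*

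$$\frac\gamma{2B\ell}\|\sigma\|_1\le\|\Gamma_\sigma\|_{L^1(J)}\le\frac C\ell\|\sigma\|_1\qquad(\sigma\in Z^\ell).$$

*Proof.* First take a single block $\sigma\in\mathbb R^r$ with $\|\sigma\|_1=1$. For $|v|<1$,

$$G(v):=\sum_j\sigma_jt_j\psi(t_jv)=\sum_{n\ge1}\binom{1/2}n\Big(\sum_j\sigma_jt_j^{2n}\Big)v^{2n-1}.$$

All coefficients have modulus at most 1. The $j$-th Lagrange polynomial for the nodes $t_1^2,\dots,t_r^2$ has coefficients of total modulus at most

$$\frac{(4r)^{r-1}}{(j-1)!\,(r-j)!}\le C^r.$$

Hence one of the sums $\sum_j\sigma_jt_j^{2n}$ with $1\le n\le r$ has modulus at least $C^{-r}$. As $|\binom{1/2}n|\ge4^{-n}$, the same holds for a coefficient of $G$ of degree below $2r$.

A polynomial $P=\sum b_nv^n$ of degree at most $m$ satisfies $|b_n|h^{n+1}\le10^m\int_{-h}^h|P|$. To see this, expand $P(hv)$ in Legendre polynomials, the $k$-th of which has coefficients bounded by $3^k$.

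Take $h=\rho/100$, and let $P$ be the Taylor polynomial of $G$ of degree $m\ge2r$. Since $h^{1/2}\le1/10$, there is an absolute integer $C'$ such that

$$\int_{-h}^h|G|\ge h^{m/2+C'r}-4h^{m+2}.$$

Choosing $m=2C'r$ gives $\int_{-h}^h|G|\ge\gamma$ for a suitable $C_1$. Together with $|G|\le1$, this proves both inequalities when $\ell=1$.

Define $Z$ by the $r/2$ equations

$$\sum_j\sigma_j=0,\qquad\sum_j\sigma_jt_j^{1-2n}=0\quad(0\le n\le r/2-2).$$

For $|v|\ge2$ we have

$$t_j\psi(t_jv)=-\frac1v+\operatorname{sign}(v)\sum_{n\ge0}\binom{1/2}nt_j^{1-2n}v^{-2n}.$$

Thus $\sigma\in Z$ implies $|G(v)|\le2(2/v^2)^{r/2-1}$ in this range. It follows that $\int_{\mathbb R}|G|\le C$ and $\int_{|v|\ge B/2}|G|\le(C/B)^{r-3}$.

If $\ell>1$, then $\rho=1$, and a large absolute $B$ makes the last integral at most $\gamma/2$. Block $b$ then has $L^1$-norm at least $\gamma\|\sigma^b\|_1/\Lambda$ on its own cell, at most half that amount elsewhere, and at most $C\|\sigma^b\|_1/\Lambda$ in total. Summing over $b$ proves the lemma. □

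By (7), changing the probability and barrier weight of a scenario centred at $\xi_b$ produces a positive multiple of one of the functions

$$\phi_{b,s}(u)=(1+s)\,\psi\big((u-\xi_b)/s\big),\qquad s>0.$$

Put $n=\lfloor\ell r/100\rfloor$ and $\varepsilon=\gamma^4$. Let $\mathcal V$ be the space spanned by the functions that are affine on each cell, the polynomials of degree less than $n$, and the function $2u/(4-u^2)$. For $r\ge200$ we have $\dim\mathcal V\le3n$. Write $|g|_{\mathcal V}$ for the distance from $g$ to $\mathcal V$ in $L^1(J)$.

**Lemma 4.** *For every constant $C_2$ there is an even $r_0$ with the following property. If $r\ge r_0$, there is $\sigma\in Z^\ell$ with all $\|\sigma^b\|_1\le1$ such that $|\Gamma_{e+\sigma}-g|_{\mathcal V}>3r\varepsilon$ for every*

$$g=\sum_{j=1}^n\alpha_j\phi_{b_j,s_j},\qquad\alpha_j\ge0,\quad\sum_j\alpha_j\le C_2\ell r.\tag{8}$$

*Proof.* In this proof $C$ may depend on $C_2$. We begin by discretising the family (8). Approximation on each cell gives

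$$|g|_{\mathcal V}\le\ell^{-1}\operatorname{Var}_J(g),\qquad|g|_{\mathcal V}\le\ell^{-2}\int_J|g''|,$$

where $\operatorname{Var}$ denotes total variation. The functions $\psi'$, $\psi''$ and $(v\psi'(v))'$ are bounded and integrable. Therefore $\phi_{b,s}$ and $s\,\partial_s\phi_{b,s}$ have variation at most $C$ on $J$, and $\int_J|\phi_{b,s}''|\le C/s$. Hence

$$|\phi_{b,s}|_{\mathcal V}\le\frac C\ell\min\Big\{1,\frac1{\ell s}\Big\},\qquad|\phi_{b,s}-\phi_{b,s'}|_{\mathcal V}\le\frac C\ell\Big|\ln\frac s{s'}\Big|.\tag{9}$$

The difference $\psi(u/s)-\operatorname{sign}u$ is monotone on each half-line and has modulus at most $\min\{1,s/|u|\}$. Integrate it on cell $b$ and use its variation on the other cells. This gives

$$|\phi_{b,s}-\operatorname{sign}(\cdot-\xi_b)|_{\mathcal V}\le C\varepsilon/\ell\qquad(s\le\varepsilon^2/\ell).$$

Form a list consisting of zero, these sign functions, and the $\phi_{b,s}$ with $\varepsilon^2/\ell\le s\le1/(\varepsilon\ell)$ and $\ln s$ on a grid of step $\varepsilon$. For large $r$ it has at most $\ell\varepsilon^{-2}$ members. Every $\phi_{b,s}$ is within $C\varepsilon/\ell$ of a member, in the seminorm $|\cdot|_{\mathcal V}$.

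In (8), replace each function by such a member and round each $\alpha_j$ down to a multiple of $\varepsilon$. The total error is at most $Cr\varepsilon$. There are at most $(C\varepsilon^{-2})^n$ multisets of $n$ members, and at most $(C/\varepsilon)^n$ rounded coefficient vectors. We obtain at most $\varepsilon^{-4n}$ functions $\bar g$.

Now choose the blocks $\sigma^b$ independently and uniformly from the unit $\ell_1$-ball of $Z$. If $\sigma$ fails the conclusion, then

$$\|\Gamma_e+\Gamma_\sigma-\bar g-P\|_{L^1(J)}\le Cr\varepsilon$$

for some $\bar g$ and some $P\in\mathcal V$. For fixed $\bar g$, Lemma 3 confines $P$ to a set of diameter $C$. This set can be covered by $(C/\varepsilon)^{3n}\le\varepsilon^{-4n}$ sets of diameter $\varepsilon$. By Lemma 3 again, the failing $\sigma$ lie in at most $\varepsilon^{-8n}$ sets, each of $\ell_1$-diameter at most

$$C\ell r\varepsilon/\gamma\le\ell\sqrt\varepsilon/8.$$

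Two points of such a set are within $\sqrt\varepsilon/4$ of each other in at least half of the blocks. The set therefore has probability at most $2^\ell(\sqrt\varepsilon/4)^{\ell r/4}\le\varepsilon^{\ell r/8}$. The probability of failure is at most $\varepsilon^{\ell r/8-8n}<1$. □

To separate the directions, let $\mathbf x\in\mathbb R^d$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2d+2}$. For a unit vector $a\in\mathbb R^d$, the variable $a^\top\mathbf x$ has density proportional to $(1-u^2)^{d-1/2}$. Its orthonormal polynomials $P_j$ are Gegenbauer polynomials. We use the Funk–Hecke identity and the estimate [16, (7.33.6)]:

$$\mathbb E\,P_j(a^\top\mathbf x)P_k(b^\top\mathbf x)=\mathbf 1_{j=k}\frac{P_j(a^\top b)}{P_j(1)},\qquad\frac{|P_j(\cos\vartheta)|}{P_j(1)}\le\frac C{(j\vartheta)^d}.\tag{10}$$

Here $a,b$ are unit vectors, and the estimate holds for $j\ge1$ and $0<\vartheta\le\pi/2$.

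**Lemma 5.** *For $n\ge C$ there is a set $\mathcal A$ of unit vectors, containing the coordinate vectors, with $n^{d-1}/C\le|\mathcal A|\le Cn^{d-1}$, such that all continuous functions $g_a$ on $[-1,1]$ satisfy*

$$\sum_{a\in\mathcal A}|g_a|_{\mathcal V}^2\le C\,\mathbb E\Big\|\sum_{a\in\mathcal A}g_a(a^\top\mathbf x)\,a\Big\|^2.$$

*Proof.* Extend the coordinate axes to a maximal family of lines with mutual angles at least $K/n$, and take a unit vector on each. For a constant $K$, this set has the stated size.

Expand $g_a=\sum_jg_{aj}P_j$. By (10), the expectation equals

$$\sum_j\sum_{a,b}g_{aj}g_{bj}\,(a^\top b)\frac{P_j(a^\top b)}{P_j(1)}.$$

For each $j$ the inner matrix is a Gram matrix with unit diagonal. For $j\ge n$, its absolute off-diagonal row sums are at most $C\sum_{l\ge0}2^{l(d-1)}(K2^l)^{-d}$, which is at most $1/2$ for large $K$. The expectation is therefore at least $\frac12\sum_a\sum_{j\ge n}g_{aj}^2$. The result follows because the density is bounded below on $J$, and $\mathcal V$ contains $P_0,\dots,P_{n-1}$. □

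**Lemma 6.** *There are constants $r_0,C_3,C_4\ge1$ with the following property. Suppose that $r\ge r_0$ and that at least $(\ell r)^d(2/\rho)^{C_3r}$ indices satisfy $L_i\ge C_4\rho\ell$. Then some model in $\mathcal M(d,\pi)$ has no $\theta$-successful reduced tree of size less than $(\ell r)^d/C$. The model can be chosen either with scenarios of the form (6), or with only $h_i$ depending on $i$.*

*Proof.* **The model.** Take $x\in[-2,2]^d$, represented by the nonnegative variables $2\pm x_l$. Then $D=4\sqrt{2d}$ and $f_0=-\sum_l\ln(4-x_l^2)$. Put $C_4=BD$ and $M=\lceil\varepsilon^{-3}\rceil$. Take $\sigma$ from Lemma 4, for a constant $C_2$ specified below.

For each $a\in\mathcal A$, $b\le\ell$ and $j\le r$, create $\lfloor M(1+\sigma_j^b)\rfloor$ scenarios (6) with direction $a$, centre $\xi_b$ and cost $q_i=\Lambda t_j/L_i$. Their number is at most $|\mathcal A|\ell rM\le(\ell r)^d(2/\rho)^{C_3r}$, for a suitable $C_3$. We can thus assign them indices with $L_i\ge C_4\rho\ell$, which ensures $q_i\le1/D$. All remaining scenarios have $a=0$, $\xi=0$ and $q_i=1/D$. The model belongs to $\mathcal M(d,\pi)$.

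By (7),

$$\nabla F(x)=\nabla f_0(x)+\Lambda M\sum_{a\in\mathcal A}g(a^\top x)\,a,\qquad|g-\Gamma_{e+\sigma}|_{\mathcal V}\le\frac{2r}M.\tag{11}$$

The inequality holds because the rounding error has variation at most $2\ell r/M$. Distinct centres are at least $B/\Lambda$ apart, $\psi'(v)\le1/(1+v^2)$, and $M\Lambda^2\ge1$. Consequently, on the unit ball,

$$\nabla^2F\preceq\bar HI,\qquad\bar H=C|\mathcal A|rM\Lambda^2.$$

**Small trees fail.** We show that no reduced tree of size at most $n|\mathcal A|/4$ satisfies

$$\|\nabla F(x)-\nabla F^R(x)\|\le2\theta\sqrt{\bar H}\qquad(\|x\|\le1).\tag{12}$$

By Lemma 1, this proves the size bound, with a factor 2 to spare in (12).

Suppose that such a tree exists. Its gradient is

$$\nabla F^R(x)=\beta_0\nabla f_0(x)+\Lambda M\sum_ag_a(a^\top x)\,a,$$

where $g_a$ is a nonnegative combination of functions $\phi_{b,s}$, one for each retained scenario of direction $a$. Let $m_a$ be the sum of its coefficients.

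Each $\phi_{b,s}$ is increasing, and $\phi_{b,s}(u)-\phi_{b,s}(-u)\ge1/C$ for $u\ge3/4$. By symmetry of $\mathbf x$, it follows that $\mathbb E[(a^\top\mathbf x)\phi_{b,s}(a^\top\mathbf x)]\ge1/C$. Also $x^\top\nabla f_0(x)\ge0$ and $|g|\le\ell r$. Hence (11) and (12) give

$$\frac{\Lambda M}C\sum_am_a\le\mathbb E[\mathbf x^\top\nabla F^R(\mathbf x)]\le C+\Lambda M|\mathcal A|\ell r+2\theta\sqrt{\bar H}.$$

Thus $\sum_am_a\le\frac14C_2|\mathcal A|\ell r$, with $C_2$ depending only on $d$ and $\theta$. This fixes $C_2$, independently of $\sigma$ and $r$.

Apply Lemma 5 to $\nabla F-\nabla F^R$. The term $(1-\beta_0)\nabla f_0$ contributes multiples of $2u/(4-u^2)\in\mathcal V$ in the coordinate directions, so it does not affect the seminorms. We obtain

$$\sum_a|g-g_a|_{\mathcal V}^2\le C|\mathcal A|r/M.$$

By Markov's inequality, some direction $a$ simultaneously has at most $n$ retained scenarios, $m_a\le C_2\ell r$, and $|g-g_a|_{\mathcal V}\le\sqrt{Cr/M}\le r\varepsilon$. With (11), this contradicts Lemma 4.

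**Random right-hand sides.** Write $a_l,\xi_l,q_l$ for the data of scenario $l$ above. Replace scenario $i$ by a problem in the $2N$ nonnegative variables

$$y_l^\pm=\eta\mp q_l(a_l^\top x-\xi_l)+\Omega\,\mathbf 1_{l\ne i}\qquad(l=1,\dots,N),$$

where $\eta$ is free, $\Omega$ is large, and the cost is the mean of the $y_l^\pm$. Eliminating $\eta$ gives a standard form in which only $h_i$ depends on $i$. The recourse matrix has full row rank and kernel spanned by $e$, so recourse is complete. The dual slacks range over the unit simplex, and $T^\top\lambda$ is a convex combination of the vectors $\pm q_la_l$. Hence (A2) holds with $L=1/D$.

With $s=\beta\mu/p$, the gradient of $f_i(x;p,\beta)$ is $p/\mu$ times

$$\sum_lq_la_l\Big(\frac s{y_l^+}-\frac s{y_l^-}\Big),\qquad\text{where}\quad\sum_l\Big(\frac s{y_l^+}+\frac s{y_l^-}\Big)=1.\tag{13}$$

Omitting all terms with $l\ne i$ recovers the original scenario. On the unit ball, $|y_l^+-y_l^-|\le2$ and $y_l^\pm\ge s$. The first sum in (13) therefore has norm at most $2/s$ in both models.

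For $s\le s_0$, the terms with $l\ne i$ contribute $\nu\le2Ns_0/(\Omega-1)$ to the second sum. The term $l=i$ of the first sum is

$$q_ia_i(1-\nu)\,\psi\big((1-\nu)q_i(a_i^\top x-\xi_i)/s\big).$$

Since $|v\psi'(v)|\le1$, the first sums in the two models differ by $O(\nu)$.

Choose $s_0$ large and then let $\Omega\to\infty$. As $\sum p_i=1$, the difference between the two versions of $\nabla F^R$ tends to zero, uniformly over the unit ball and over all reduced trees. This includes $\nabla F$. For the complete tree, the $y_i^\pm$ converge uniformly and the other variables tend to infinity. Hence the Hessian forms

$$v^\top H_iv=\min_\tau\sum_{l,\pm}\frac{(\tau\mp q_la_l^\top v)^2}{(y_l^\pm)^2}$$

also converge uniformly. For large $\Omega$, a tree that is $\theta$-successful for the new model thus satisfies (12) for the old one. □

**Theorem 7.** *For every $d\ge1$ and $\theta>0$ there is $C$ such that*

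$$k^*(d,\pi,\mu,\theta)\ge\kappa^d/C$$

*for all $N$, $\pi$ and $\mu>0$. The bound holds already for models with two recourse variables per scenario. It also holds for models with $2N$ recourse variables per scenario in which only the right-hand side is random.*

*Proof.* Order the scenarios so that $L_1\ge\dots\ge L_N$. Take $r_0$ even, and put

$$\tau=\min\{4^{-C_3r_0},\,1/(2C_3C_4)\},\qquad\nu=\kappa/2.$$

Since $k^*\ge1$, we may assume $\tau\nu\ge r_0$. Then $\kappa>1$, so equality holds in (1).

There is an index $j$ with

$$j\ge\nu^d(1+1/L_j)^\nu.\tag{14}$$

Otherwise we would have

$$\kappa^d=\sum_j(1+1/L_j)^{-2\nu}<\sum_{j\ge1}\min\{1,\nu^{2d}/j^2\}\le2\nu^d\le\kappa^d.$$

If $L_j\ge C_4$, take $\rho=1$ and $\ell=\lfloor\min\{L_j/C_4,\,\tau\nu/r_0\}\rfloor$. Otherwise take $\rho=L_j/C_4$ and $\ell=1$. In both cases let $r$ be the largest even integer not exceeding $\tau\nu/\ell$. Then $r\ge r_0$, $\tau\nu/2\le\ell r\le\tau\nu$, and $L_1,\dots,L_j\ge C_4\rho\ell$.

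In the first case, $r\le2r_0+2C_4\tau\nu/L_j$, so

$$(2/\rho)^{C_3r}\le\tau^{-1}2^{\nu/L_j}\le\tau^{-1}(1+1/L_j)^\nu.$$

In the second case, Bernoulli's inequality gives $2/\rho\le(1+1/L_j)^{2C_4}$, so $(2/\rho)^{C_3r}\le(1+1/L_j)^\nu$.

In either case (14) yields $j\ge(\ell r)^d(2/\rho)^{C_3r}$. Lemma 6 now applies. □

### 4.2 Results for sufficient tree sizes

We now show that Theorem 7 is sharp. Rescale $x$ so that $L=D=1$, and choose coordinates in which $\mathcal X\subset[-1,1]^d$. In this subsection $C$ depends only on $d$. The first lemma gives estimates that are independent of the size and conditioning of the subproblems.

**Lemma 8.** *For $x,x',v\in\mathbb R^d$ the following hold.*

*(a) $H_i(x)\preceq L_i^2I$.*

*(b) $H_i(x')\preceq(2+2L_i\|x'-x\|)^2H_i(x)$.*

*(c) The gradient extends holomorphically to $x+\zeta$ for $\zeta\in\mathbb C^d$ with $\|\zeta\|<1/(6L_i)$, and there*

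$$|v^\top(\nabla f_i(x+\zeta)-\nabla f_i(x))|\le\tfrac13\|v\|_{H_i(x)}.$$

*Proof.* We drop the index $i$ from the matrices. Let $(y,\lambda)$ be optimal at $x$.

(a) If $\|YW^\top\Delta\|\le1$, then $W^\top(\lambda\pm\Delta)\le L_ic_i$. By (A2), $\|T^\top\Delta\|\le L_i$. By (4), the maximum of $v^\top T^\top\Delta$ over these $\Delta$ is $\|v\|_{H_i(x)}$.

(b) Let $(y',\lambda')$ be optimal at $x'$. The optimality conditions give

$$\sum_j\Big(\frac{y_j'}{y_j}+\frac{y_j}{y_j'}-2\Big)=(x-x')^\top T^\top(\lambda'-\lambda)\le2L_i\|x'-x\|.$$

Every summand is nonnegative, so $y_j/y_j'\le2+2L_i\|x'-x\|$. Now use (4).

(c) Put $E=-YW^\top(WY^2W^\top)^{-1}T$, so that $E^\top E=H_i(x)$. Let $P$ be the orthogonal projector onto $\ker WY$. The optimality conditions for $Y(e+\eta)$ at $x+\zeta$ are equivalent to

$$\eta=E\zeta+P\frac{\eta^2}{1+\eta},$$

with componentwise operations. By (a), $\|E\zeta\|<1/6$. The right side maps the complex ball $\|\eta\|\le1/4$ into itself and has Lipschitz constant at most $7/9$ there. Its fixed point is holomorphic in $\zeta$, and real for real $\zeta$. The change in the gradient is $E^\top(\eta/(1+\eta))$, and $\|\eta/(1+\eta)\|\le1/3$. □

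Put $\omega_i=(1+1/L_i)^{-\kappa}$, so that $\sum\omega_i\le\kappa^d$. Call scenario $i$ *light* if $\omega_i<1/2$. At most $2\kappa^d$ scenarios are not light.

Let $m=\lceil A\kappa\rceil$, where $A\ge35\sqrt d$ is chosen later, and let $\mathcal G=m^{-1}\mathbb Z^d\cap[-2,2]^d$. Around a point $x_0\in\mathcal G\cap[-1,1]^d$, use the coordinates $t=m(x-x_0)$. Let $\mathcal I$ denote Hermite interpolation in each coordinate at the zeros of

$$\Pi(t)=t^3\prod_{j=-m}^m(t-j).$$

This operator uses only the derivatives of orders $\alpha\in\{0,1,2,3\}^d$ at points of $\mathcal G$. The multiple node at zero makes the error depend on the Hessian at $x_0$ alone.

**Lemma 9.** *For a light scenario, write $\nabla f_i-\mathcal I\nabla f_i=\sum_\alpha R_{i,\alpha}t^\alpha$ on the unit polydisc. Then, for all $\alpha$ and $v$,*

$$|v^\top R_{i,\alpha}|\le C\sqrt{\omega_i}\,\|v\|_{H_i(x_0)}.$$

*Proof.* Put $b=m/(7\sqrt d\,L_i)$. Lightness gives $\kappa/L_i>\ln2$, so $b\ge2$. By Lemma 8(c), the function $g(t)=v^\top(\nabla f_i(x_0+t/m)-\nabla f_i(x_0))$ is holomorphic on a neighbourhood of the tube $\|\operatorname{Im}t\|_\infty\le b$. Integrating the Hessian along a real segment using (a) and (b), and then applying (c), gives

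$$|g(t)|\le C\|v\|_{H_i(x_0)}\prod_{l=1}^d(1+|t_l|)^2.\tag{15}$$

In one variable, the interpolation remainder at $t$ is

$$\frac1{2\pi\mathrm i}\int\frac{\Pi(t)}{\Pi(\zeta)}\frac{g(\zeta)}{\zeta-t}\,d\zeta,$$

taken over the boundary of the strip $|\operatorname{Im}\zeta|\le b$. The product $\prod_{j=-m}^m|\zeta-j|$ can only decrease if the nodes are replaced by the $2m+1$ integers nearest to $\zeta$. Pairing those integers about the middle one shows that, for $|t|\le1$,

$$\Big|\frac{\Pi(t)}{\Pi(\zeta)}\Big|\le\frac Q{|\zeta|^3},\qquad Q=\prod_{j=1}^m\frac{j^2+1}{j^2+b^2-1/4}\le\prod_{j=1}^m\Big(1+\frac{b^2}{4j^2}\Big)^{-1}.$$

If $b\le m$, the first $\lfloor b\rfloor$ factors give $Q\le\exp(-b/10)$. If $b>m$, each factor is at most $(1+b/m)^{-1/10}$. In both cases,

$$Q\le(1+b/m)^{-m/10}\le(1+1/L_i)^{-m/(70\sqrt d)}\le\sqrt{\omega_i}.$$

The remainder in $d$ variables is a signed sum of the $2^d-1$ nonempty products of one-variable remainder operators. The function $(1+|\zeta|)^2|\zeta|^{-4}$ has bounded integral over the contour. Thus (15) bounds the remainder by $CQ\|v\|_{H_i(x_0)}$ on the unit polydisc. Since $\mathcal I$ reproduces constants, Cauchy's estimates finish the proof. □

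We use the partial colouring theorem of Lovett and Meka [10] in the following form. Suppose that $u_j\in\mathbb R^n$ and $\tau_j\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le n/16$. Then there is $\chi\in[-1,1]^n$, with at least $n/2$ entries equal to $\pm1$, such that $|u_j^\top\chi|\le\tau_j\|u_j\|$ for all $j$. Exact entries $\pm1$ and countable families follow from their statement by compactness.

**Theorem 10.** *Every model in $\mathcal M(d,\pi)$ has a $\theta$-successful reduced tree of size at most $C(d,\theta)\kappa^d$. It can be chosen with $\beta_0=1$, $p_i=w_i\pi_i$ and $\beta_i=w_i$. Consequently,*

$$k^*(d,\pi,\mu,\theta)=\Theta(\kappa^d),$$

*with constants depending only on $d$ and $\theta$.*

*Proof.* Scenarios that are not light keep weight 1. All sums below run over light scenarios. Starting from $w_i=1$, we reduce the support of $w\ge0$ while preserving

$$\sum w_i\pi_i,\qquad\sum w_i\omega_i,\qquad\sum w_i\,\partial^\alpha\nabla f_i(x)\quad(x\in\mathcal G,\ \alpha\in\{0,1,2,3\}^d).\tag{16}$$

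These are at most $Cm^d$ linear conditions. In particular, they preserve $H(x_0):=\sum H_i(x_0)$ at every grid point.

Suppose the support has size $K$. At least $K/2$ of its indices satisfy $w_i\omega_i\le2\kappa^d/K$. We colour these indices and replace $w_i$ by $w_i(1+\chi_i)$. The conditions (16) are imposed with threshold zero.

In addition, for each $x_0\in\mathcal G\cap[-1,1]^d$, each $\alpha$, and each vector $v$ in an orthogonal eigenbasis of $H(x_0)$, we include the vector $(w_iv^\top R_{i,\alpha})_i$ with threshold $4\sqrt{|\alpha|}$. By Lemma 9, its squared norm is at most

$$C\sum w_i^2\omega_i\|v\|_{H_i(x_0)}^2\le C\frac{\kappa^d}K\|v\|_{H(x_0)}^2,$$

where the sum is over the coloured indices. The thresholds satisfy $\sum\exp(-\tau_j^2/16)\le Cm^d$. The colouring therefore exists whenever $K\ge C_5m^d$, for a constant $C_5\ge1$. Replacing $\chi$ by $-\chi$ if necessary, we remove at least $K/8$ indices from the support.

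By (16), the interpolant of $\sum\chi_iw_i\nabla f_i$ is zero. Summing its Taylor series on the cell $\|t\|_\infty\le1/2$ gives

$$\Big|v^\top\sum\chi_iw_i\nabla f_i(x)\Big|\le C\sqrt{\kappa^d/K}\,\|v\|_{H(x_0)}.$$

This holds first for the eigenvectors, and then for every $v$ at the cost of a factor $\sqrt d$.

Repeat until $K<C_5m^d$. The values of $K$ decrease geometrically, so the errors add up to at most $C(\kappa/m)^{d/2}\|v\|_{H(x_0)}$. Every $x\in\operatorname{int}\mathcal X$ lies in one of the cells, and there Lemma 8(b) gives $H(x_0)\preceq9\nabla^2F(x)$. By (5),

$$|v^\top(\nabla F(x)-\nabla F^R(x))|\le CA^{-d/2}\|v\|_{\nabla^2F(x)}.$$

Choose $A$ so that $CA^{-d/2}\le\theta$, and apply Lemma 1. The tree has at most $2\kappa^d+C_5m^d$ scenarios. The matching lower bound is Theorem 7. □

## 5 Evaluation for particular trees

**Corollary 11.** *Fix $d$ and $\theta$.*

*(a) For $N$ equally likely scenarios and $\mu\le1/N$,*

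$$k^*=\Theta\left(\Big[\frac{\ln(1+\mu N^{1+1/d})}{N\mu}\Big]^d\right).$$

*(b) For $\mu\le1$, the largest value of $k^*$ over probability vectors of length $N$ is*

$$\Theta\big(\min\{N,\ \mu^{-d/(d+1)}\}\big).$$

*Proof.* (a) Put $a=\ln(1+N\mu)=\Theta(N\mu)$. With $w=at/d$, the equation $t^d=N\exp(-at)$ becomes $w\exp w=aN^{1/d}/d$. Its solution is $w=\Theta(\ln(1+aN^{1/d}))$. The resulting $t$ is bounded below by a positive constant, so the restriction $t\ge1$ in (1) does not change its order.

(b) For $t\ge1$, Bernoulli's inequality bounds the sum in (1) by $1/(t\mu)$. Hence $\kappa^{d+1}\le1/\mu$. Clearly also $\kappa^d\le N$.

Conversely, let $n=\min\{N,\lfloor\mu^{-d/(d+1)}\rfloor\}$, and give $n$ scenarios probability at least $1/(2n)$ each. If $\kappa^d\le n$, each of them contributes at least $\exp(-2n\mu\kappa)\ge\exp(-2)$ to (1). In any case $\kappa^d\ge n\exp(-2)$. □

For subproblems of bounded size, the duality gap at the $\mu$-centre is of order $N\mu$. Table 1 shows how the required size depends on this gap and on the probabilities.

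| Probabilities | $N\mu$ | Order of $k^*$ |
|---|---|---|
| equal | $1$ | $(\ln N)^d$ |
| equal | $N^{-a}$, with fixed $0<a<1/d$ | $N^{ad}(\ln N)^d$ |
| equal | at most $N^{-1/d}$ | $N$ |
| worst case | $1$ | $N^{d/(d+1)}$ |

Table 1: Optimal worst-case size of a reduced tree, for fixed $d$ and $\theta$ and $N\ge2$.

In particular, with equal probabilities, a tree of size $o(N)$ can be guaranteed exactly when $\mu N^{1+1/d}\to\infty$.

## 6 Conclusions and future research

For two-stage problems satisfying (A1) and (A2), in fixed first-stage dimension, formula (1) gives the optimal worst-case size of a reweighted subtree that warm-starts the complete problem for every first-stage cost. No choice of probability metric, selection rule or barrier weights improves on it by more than a constant factor.

Several questions remain. We have not determined how the constants depend on $d$, and we have treated only exact solutions of the reduced problem and the subproblems. Our example with random right-hand sides has a recourse matrix that grows with $N$, so a fixed matrix may permit smaller trees. Finally, the construction in Theorem 10 examines the light scenarios at $O(\kappa^d)$ points each, which costs more than a single warm start. It would be useful to attain the same size more cheaply.
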